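\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,bm,natbib}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\FF}{\mathfrak{F}}
\newcommand{\pr}{\mathrm{Pr}}
\newcommand{\ip}[1]{\langle #1\rangle}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\rad}{rad}
\DeclareMathOperator{\tr}{tr}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{ex}{Example}

\begin{document}
\title{\bf Oracle Complexity of Covariance Function Estimation over Convex Classes of Sample Paths}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For functional data with Sobolev sample paths, a fast convex program estimates the covariance function at a one-dimensional rate. This paper asks whether speed and accuracy remain compatible when the paths lie in a convex class that is available only through a smoother, that is, a routine that fits a single curve. We observe $n$ curves, each with noise at $m\ge2$ independent points from a known distribution. The classes are symmetric, uniformly bounded and of smoothness $r\ge1$, as measured by Gaussian widths in a known basis. For every budget of $e^L$ calls to the smoother, from a fixed power of $n$ upward, we determine the optimal worst-case mean squared $L^2$ error up to logarithmic factors. Over the largest family of classes considered, it is
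\[
n^{-1}+(nm)^{-\frac{2r}{2r+1}}+(nm^2)^{-\frac{4r-1}{4r+1}}L^{-\frac{4}{4r+1}}.
\]
For bounded $m$, the one-dimensional rate therefore costs $\exp\{n^{1/(8r+4)+o(1)}\}$ calls, whereas $O(\log n)$ calls suffice for the mean. With polynomially many calls, the gap closes when $m$ reaches $n^{1/(8r^2+2r-2)}$, well before the data are dense. The upper bound is attained by a positive semi-definite estimator that combines the smoother with trace-norm constraints. The lower bound covers all adaptive randomized procedures and uses no complexity conjecture.
\end{abstract}

\section{Introduction}\label{sec:intro}

In functional data analysis (FDA), one observes independent copies $X_1,\dots,X_n$ of a process $X$ on a domain $\mathcal T$ through noisy measurements
\[
Y_{ij}=X_i(T_{ij})+\varepsilon_{ij},\qquad i=1,\dots,n,\quad j=1,\dots,m.
\]
Let $\mu_0$ and $C_0$ be the mean and covariance functions of $X$. Principal components, trajectory prediction and functional regression all start from an estimate of $C_0$, which should be accurate, positive semi-definite and cheap to compute.

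Bivariate smoothing of the products $Y_{ij}Y_{ij'}$ gives two-dimensional rates \citep{YMW05,ZW16}, and these are optimal over general bivariate approximation classes \citep{YY26}. Regularity of the sample paths allows more. For paths in a Sobolev space of order $r$, viewed as a reproducing kernel Hilbert space (RKHS), \citet{CY10} obtained the squared error
\begin{equation}\label{eq:one}
n^{-1}+(nm)^{-2r/(2r+1)}
\end{equation}
up to a logarithm. This is the rate for the univariate function $\mu_0$ \citep{CY11}. \citet{WZ17}, the starting point of this paper, penalized the trace norm of the covariance operator in the RKHS geometry. Their estimator is positive semi-definite, is computed by a proximal gradient method, and attains the one-dimensional rate up to a logarithm for sparse periodic data. \citet{WWZ22} and \citet{GS26} extended the RKHS theory to multidimensional domains and to source conditions. \citet{TY26} gave a risk bound for least squares over general classes of kernels and applied it to neural networks.

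Much of what one may know about curves is not expressed by a Hilbert norm. They may have bounded variation, or be sparse in a dictionary. Such knowledge usually comes with a routine that fits one curve. It is then natural to build a covariance estimator from repeated calls to that routine, for instance by pre-smoothing each curve \citep{ZC07}, by smoothing the rows and columns of a raw covariance \citep{XLR13}, or by alternating rank-one fits \citep{HSB08}. This raises a basic question. Can every good smoother be turned into a covariance estimator with the same rate at a moderate cost, or is this a privilege of Hilbert spaces?

We answer the question for uniformly bounded symmetric convex classes, under a known random design. A class is described in a known basis by two exponents. The first, $r\ge1$, governs the accuracy of its smoother. The second, $s\in[r-1/2,r]$, governs the accuracy of linear approximation. Sobolev balls have $s=r$. For all $n,m\ge2$, and all budgets above a fixed power of $n$, we find the optimal worst-case risk up to logarithms. With polynomially many calls it is \eqref{eq:one} plus
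\[
(nm^2)^{-2q/(2q+1)},\qquad q=r-\frac{2(r-s)^2}{1+2(r-s)}.
\]
Thus, for sparse data, a general-purpose method reaches the one-dimensional rate with polynomially many calls if and only if $s=r$. The obstacle is computational, since the extra term disappears when the budget is large enough.

As an illustration, take bounded $m$ and $(r,s)=(1,1/2)$, the exponents of bounded variation, and ignore logarithms. A method that never calls the smoother cannot beat $n^{-1/2}$. Polynomially many calls give $n^{-3/5}$. The statistical optimum $n^{-2/3}$ takes $\exp\{n^{1/12+o(1)}\}$ calls. With $n^{1/8}$ measurements per curve, however, polynomially many calls already attain \eqref{eq:one}. The lower bounds are worst-case statements over the classes with given exponents. They do not exclude fast algorithms tailored to one explicit class.

Several ideas come from other fields. Trading accuracy for time through convex relaxations, measured by Gaussian widths, follows \citet{CJ13}. That a convex body can hide far-away points from an oracle underlies the work of \citet{BF87} on volume and of \citet{BGK01} on radii; \citet{BLN21} study the related problem of maximizing quadratic forms. The hardness of an optimization problem does not by itself limit estimation. Our lower bound hides the sample paths themselves, and the matching upper bound requires a new relaxation of the set of second moments. For sparse principal components, computational gaps and subexponential trade-offs are known subject to conjectures \citep{BR13,DKWB24}. We are not aware of an earlier determination of the oracle complexity of covariance function estimation.

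Section~\ref{sec:method} constructs the estimator and Section~\ref{sec:comp} bounds its cost. Section~\ref{sec:asym} states the rates. The remaining proofs are in the Appendix.

\section{Methodology}\label{sec:method}

\subsection{Path classes and smoothers}\label{sec:class}

Let $Q$ be the distribution of the design points, and let $\phi_1,\phi_2,\dots$ be an orthonormal basis of $L^2(Q)$. We write $\|\cdot\|$ for the norms of $L^2(Q)$ and $L^2(Q\otimes Q)$, and $|\cdot|$ for Euclidean and Frobenius norms. The letters $a,b$ always denote numbers in $\{1,2,4,\dots\}$. Block $a$ consists of the indices $a,\dots,2a-1$. Put
\[
\bm\phi_a=(\phi_a,\dots,\phi_{2a-1})^\top,\qquad P_af=\int f\bm\phi_a\,dQ\in\R^a .
\]
For a bounded set $A$ in a Euclidean space and a standard Gaussian vector $g$, define
\[
h_A(z)=\sup_{x\in A}\ip{z,x},\qquad w(A)=\E h_A(g),\qquad \rad(A)=\sup_{x\in A}|x| .
\]
For sets of vectors, let $A\otimes B=\{xy^\top:x\in A,\,y\in B\}$.

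Fix $c_0>0$, $r\ge1$ and $s\in[r-1/2,r]$. We consider convex sets $F=-F$ of measurable functions from $\mathcal T$ to $[-1,1]$ that are sequentially compact under pointwise convergence. Such a set belongs to the family $\FF(r,s)$ if its blocks $F_a=P_aF$ satisfy, for all $a$,
\begin{equation}\label{eq:class}
w(F_a)\le w_a:=c_0\{\log(2a)\}^{1/2}a^{1/2-r},\qquad \rad(F_a)\le c_0a^{-s}.
\end{equation}
The largest family is $\FF(r,r-1/2)$. There the second condition follows from the first up to a logarithm, because $\rad(A)\le(\pi/2)^{1/2}w(A)$ for symmetric $A$. The following examples satisfy \eqref{eq:class} after scaling.

\begin{ex}[RKHS balls]
In the trigonometric basis, the blocks of a periodic Sobolev ball of order $r$ have radius $O(a^{-r})$, so $s=r$. This is the space in which \citet{WZ17} obtain the one-dimensional rate.
\end{ex}

\begin{ex}[Curves with jumps]
In the Haar basis, the blocks of a ball of functions of bounded variation on $[0,1]$ lie in $\ell_1$ balls of radius $O(a^{-1/2})$. Hence $(r,s)=(1,1/2)$.
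\end{ex}

\begin{ex}[Dictionaries]
Suppose that $F_a$ lies in $a^{1/2-r}$ times the convex hull of polynomially many unit vectors. Then \eqref{eq:class} holds with $s=r-1/2$, whatever these vectors are.
\end{ex}

A \emph{smoother} for $F$ is an oracle of the following kind. Its input is a convex function $G:\R^p\to\R$ and functionals $\lambda_1,\dots,\lambda_p$, each a point evaluation or a basis coefficient. Its output is a minimizer of
\begin{equation}\label{eq:oracle}
G(\lambda_1f,\dots,\lambda_pf)\quad\text{over } f\in F .
\end{equation}
For example, one call performs a constrained least squares or quantile fit to any real or artificial data set. A \emph{procedure} knows $Q$, the basis, $r$, $s$ and $c_0$. It sees the data and may call the smoother adaptively and at random, but it has no other access to $F$. Its \emph{budget} bounds its number of calls on every input. All maps are taken to be measurable.

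\subsection{A relaxation of the set of second moments}\label{sec:relax}

Suppose that $X$ has paths in $F$. The matrix $M_{ab}=\E(P_aX)(P_bX)^\top$ lies in $\conv(F_a\otimes F_b)$. For Euclidean balls $F_a$ and $F_b$, this set is a trace-norm ball. In general, optimizing over it is a bilinear problem, which is not of the form \eqref{eq:oracle}. We replace it by a larger set that depends on an integer effort level $k\ge\max(1,\log n)$.

First, for each $a\le n$, draw $\lceil42e^{3k}\rceil$ independent standard Gaussian vectors $g\in\R^a$. For each of them, ask the smoother for a maximizer of $\ip{g,x}$ over $F_a$. Let $K_a$ be the convex hull of the answers and their negatives. Put
\[
\epsilon_a=\min\{c_0a^{-s},\,7w_ak^{-1/2}\},\qquad D_a=\{x\in2F_a:|x|\le\epsilon_a\}.
\]
Lemma~\ref{lem:probe} below shows that $F_a\subset K_a+D_a$ with high probability. The probes thus capture each block up to a short remainder.

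Second, divide the coordinates of $\R^a$ into $\lceil a/k\rceil$ groups of size at most $k$. Let $E_a$ consist of the vectors in $k^{-1/2}\mathbb Z^a$ that are supported on one group and have norm at most $2$. For $a\le b$ with $ab\le n$, define
\[
R_{ab}=\begin{cases}
\{B\in\R^{a\times b}:\|B\|_*\le\epsilon_a\epsilon_b\},& \text{if } b^{-2s}\le ab^{-2r}/k,\\[2pt]
\epsilon_a\lceil a/k\rceil^{1/2}\conv(E_a\otimes D_b),&\text{otherwise},
\end{cases}
\]
where $\|\cdot\|_*$ is the trace norm. The relaxation is the Minkowski sum
\begin{equation}\label{eq:S}
S_{ab}=\conv(K_a\otimes F_b)+2\conv(F_a\otimes K_b)+R_{ab}.
\end{equation}
The last summand accounts for the product of two remainders. It uses the trace norm on nearly square blocks and the smoother on elongated ones.

\subsection{Covariance estimator}\label{sec:est}

Let $m'=\lfloor m/2\rfloor$ and split the measurements on each curve into two halves:
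\[
U_{ia}=\frac1{m'}\sum_{j=1}^{m'}Y_{ij}\bm\phi_a(T_{ij}),\qquad
V_{ib}=\frac1{m'}\sum_{j=m'+1}^{2m'}Y_{ij}\bm\phi_b(T_{ij}).
\]
Then $Z_a=n^{-1}\sum_iU_{ia}$ and $Z_{ab}=n^{-1}\sum_iU_{ia}V_{ib}^\top$ are unbiased for $P_a\mu_0$ and $M_{ab}$.

For $a\le n$, let $P_a\hat\mu$ be the Euclidean projection of $Z_a$ on $F_a$. The other blocks of $\hat\mu$ are zero. This takes at most $1+\log_2n$ calls.

For $a\le b$ with $ab\le n$, let $\hat M_{ab}$ be the approximate projection of $Z_{ab}$ on $S_{ab}$ computed in Section~\ref{sec:comp}. Set $\hat M_{ba}=\hat M_{ab}^\top$ for $a<b$, and set all other blocks to zero. Let $\hat M$ be the kernel with these coefficients. The estimator $\hat C$ is the $L^2$ projection of $\hat M-\hat\mu\otimes\hat\mu$ on the cone of positive semi-definite kernels. It is obtained by symmetrizing and discarding negative eigenvalues, which also yields its $L^2$ eigen-decomposition.

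\section{Computational issues}\label{sec:comp}

We compute $\hat M_{ab}$ by the Frank--Wolfe method. Start from $B_0=0$. For $t=0,\dots,n-1$, choose a maximizer $A_t$ of $\ip{Z_{ab}-B_t,A}$ over $A\in S_{ab}$, and set
\[
B_{t+1}=B_t+\frac{2}{t+2}(A_t-B_t).
\]
Return $\hat M_{ab}=B_n\in S_{ab}$. The standard guarantee \citep[Theorem~1]{J13} gives
\begin{equation}\label{eq:FW}
|Z_{ab}-\hat M_{ab}|^2\le\min_{B\in S_{ab}}|Z_{ab}-B|^2+16\rad(S_{ab})^2/n .
\end{equation}

\begin{proposition}\label{prop:cost}
There is an absolute constant $c_*$ such that $\hat C$ uses at most $e^{c_*k}$ calls to the smoother. The remaining work consists of $O(n^2m)$ operations to form the vectors $U_{ia},V_{ib}$, and at most $e^{c_*k}$ arithmetic operations and spectral decompositions of matrices of order at most $2n$.
\end{proposition}

\begin{proof}
A linear function is maximized over \eqref{eq:S} one summand at a time. For each of the first two summands, one call per probe suffices. For the trace-norm ball, a leading singular pair suffices.

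For $E_a\otimes D_b$, one call per element of $E_a$ suffices. Indeed, if $z\ne0$, every minimizer of $-\ip{z,y}+2|z|(|y|-\epsilon_b)_+$ over $2F_b$ has $|y|\le\epsilon_b$, since shrinking a longer vector lowers the objective. It therefore maximizes $\ip{z,y}$ over $D_b$.

The number of $z\in\mathbb Z^k$ with $|z|^2\le4k$ is at most $e^{4k}(\sum_{i\in\mathbb Z}e^{-i^2})^k\le e^{5k}$. They can be listed by depth-first search. Hence
\begin{equation}\label{eq:card}
\#E_a\le ae^{5k}\le e^{6k}.
\end{equation}
There are $O(\log^2n)$ blocks with $n\le e^k$ iterations each.
\end{proof}

With $k=\lceil\log n\rceil$, the whole computation is polynomial in $n$ and $m$.

\section{Asymptotic properties}\label{sec:asym}

\subsection{Assumptions}

\begin{assumption}\label{as:X}
The process $X$ is jointly measurable and has paths in some $F\in\FF(r,s)$, where $r\ge1$ and $r-1/2\le s\le r$.
\end{assumption}

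\begin{assumption}\label{as:T}
We have $n,m\ge2$. The points $T_{ij}$ are independent with known distribution $Q$. The curves, the design and the errors are mutually independent.
\end{assumption}

\begin{assumption}\label{as:basis}
The basis is known and satisfies $\sup_t|\bm\phi_a(t)|^2\le c_\phi a$ for all $a$.
\end{assumption}

\begin{assumption}\label{as:eps}
The errors are independent and identically distributed, with $\E\exp(x\varepsilon_{ij})\le\exp(\sigma^2x^2/2)$ for all $x\in\R$, where $\sigma>0$.
\end{assumption}

Assumption~\ref{as:basis} holds for the trigonometric basis and the usual wavelet bases under the uniform design. The mean is unknown, and no condition is placed on the rank or the eigengaps of $C_0$.

Constants in $\lesssim$, $\gtrsim$ and $\asymp$ may depend on $r,s,c_0,c_\phi,\sigma$. They do not depend on $n$, $m$, $F$ or the budget. We write $\approx$ for equality up to constant multiples of fixed powers of $\log n$.

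\subsection{Rate of convergence}

For $L\ge1$, define
\[
\mathcal R(n,m,L)=\inf\sup\E\|\tilde C-C_0\|^2 .
\]
The infimum is over procedures $\tilde C$ with budget $e^L$. The supremum is over $F\in\FF(r,s)$, smoothers for $F$, and distributions of $X$ and of the errors that satisfy the assumptions. The price of a limited budget turns out to be
\begin{equation}\label{eq:Gamma}
\Gamma(N,L)=\max_{a\le b}\min\Big\{\frac{ab}{N},\ \frac{u_av_{ab}}{a}\Big\},
\end{equation}
evaluated at $N=nm^2$, where
\[
u_a=\min\{a^{-2s},\,a^{1-2r}/L\},\qquad v_{ab}=\min\{b^{-2s},\,ab^{-2r}/L\}.
\]

\begin{theorem}[Upper bound]\label{thm:upper}
Suppose that Assumptions~\ref{as:X}--\ref{as:eps} hold. There is an absolute constant $\kappa_0$ such that, for $L\ge\kappa_0\log n$, the estimator $\hat C$ with $k=\lfloor L/c_*\rfloor$ has budget $e^L$ and satisfies
\[
\E\|\hat C-C_0\|^2\lesssim(\log n)^6\big\{n^{-1}+(nm)^{-2r/(2r+1)}+\Gamma(nm^2,L)\big\}.
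\]
The same bound without the last term holds for $\E\|\hat\mu-\mu_0\|^2$.
\end{theorem}

\begin{theorem}[Lower bound]\label{thm:lower}
Under Assumptions~\ref{as:X}--\ref{as:eps}, for every $L\ge\max(1,\log n)$,
\[
\mathcal R(n,m,L)\gtrsim n^{-1}+(nm)^{-2r/(2r+1)}+\Gamma(nm^2,L).
\]
A procedure that makes no calls has worst-case risk $\gtrsim n^{-1}+(nm)^{-2s/(2s+1)}$.
\end{theorem}

Theorem~\ref{thm:lower} allows unlimited computation between calls. The two theorems match up to $(\log n)^6$. We evaluate them in the two cases of most interest.

\begin{corollary}[Polynomial budgets]\label{cor:poly}
Let $\delta=r-s$ and $q=s+\delta/(1+2\delta)$. Under Assumptions~\ref{as:X}--\ref{as:eps}, for each fixed $\kappa\ge\kappa_0$, and with constants that may also depend on $\kappa$,
\[
\mathcal R(n,m,\kappa\log n)\approx n^{-1}+(nm)^{-2r/(2r+1)}+(nm^2)^{-2q/(2q+1)} .
\]
\end{corollary}

\begin{corollary}[The full trade-off]\label{cor:full}
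Under Assumptions~\ref{as:X}--\ref{as:eps} with $s=r-1/2$, uniformly in $L\ge\kappa_0\log n$,
\[
\mathcal R(n,m,L)\approx n^{-1}+(nm)^{-2r/(2r+1)}+(nm^2)^{-(4r-1)/(4r+1)}L^{-4/(4r+1)} .
\]
\end{corollary}

For the mean, the smoother raises the effective smoothness from $s$ to $s+\delta$. By Corollary~\ref{cor:poly}, for sparse data and a polynomial budget, only the fraction $1/(1+2\delta)$ of this gain carries over to the covariance. No loss occurs precisely when $s=r$, as in the RKHS setting.

In Corollary~\ref{cor:full}, the ratio of the third term to the second is
\[
\big\{n\,m^{-(8r^2+2r-2)}L^{-(8r+4)}\big\}^{1/\{(2r+1)(4r+1)\}} .
\]
Up to logarithms, the rate \eqref{eq:one} is therefore attainable if and only if
\[
m^{8r^2+2r-2}\,L^{8r+4}\gtrsim n .
\]
Measurements can thus be exchanged for computation. For polynomial budgets there is a phase transition at $m\approx n^{1/(8r^2+2r-2)}$, which precedes the usual sparse-to-dense transition at $m\asymp n^{1/(2r)}$.

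The operator introduced by \citet{WZ17} explains the lower bound. Paths lie in an RKHS ball only if their covariance operator has a small \emph{trace} in the RKHS geometry. Suppose instead that a Gaussian process merely has a small \emph{largest eigenvalue} in that geometry, of order $1/L$. Its paths may lie far outside the ball. Yet any fixed linear functional separates a path from the ball with probability only $e^{-cL}$. We add $n^3$ such paths to the ball and take the convex hull. The new class still satisfies \eqref{eq:class}, but with high probability $e^L$ calls do not distinguish it from the ball.

We have not determined the exact logarithmic factors. The case $r<1$ and unknown design distributions are not covered.

\appendix
\section{Technical details}

We use the following standard facts. The first is Chevet's inequality \citep[Section~8.7]{V18}:
\begin{equation}\label{eq:chevet}
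w(A\otimes B)\lesssim w(A)\rad(B)+\rad(A)w(B).
\end{equation}
Next, $w(\conv A)=w(A)$, and $w(A)\le\rad(A)(2\log\#A)^{1/2}$ for finite $A$. For symmetric $A$, $\rad(A)\le(\pi/2)^{1/2}w(A)$. A standard Gaussian $a\times b$ matrix has expected operator norm at most $a^{1/2}+b^{1/2}$. Finally, independent random vectors $W_i\in\R^d$ satisfy \citep[Theorem~5.1]{T16}
\begin{equation}\label{eq:tropp}
\E\Big\|\sum_iW_iW_i^\top\Big\|_{\rm op}\lesssim\Big\|\sum_i\E W_iW_i^\top\Big\|_{\rm op}+\log(2d)\,\E\max_i|W_i|^2 .
\end{equation}
Note that $s\ge1/2$ throughout.

\subsection{Three lemmas}

\begin{lemma}\label{lem:probe}
For each $a\le n$, we have $F_a\subset K_a+D_a$ with probability at least $1-1/n$.
\end{lemma}

\begin{proof}
Write $h=h_{F_a}$ and fix a unit vector $\theta$. Decompose a probe as $g=\gamma\theta+g'$, where $\gamma\sim N(0,1)$ is independent of $g'\perp\theta$. Jensen's inequality gives $\E h(g')\le w_a$. Also $\pr(\gamma\ge k^{1/2})\ge(2\pi)^{-1/2}e^{-k-1}$. By Markov's inequality, the event
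\[
\{\gamma\ge k^{1/2},\ h(g')\le2w_a\}
\]
has probability at least $e^{-k}/14$. On this event, let $x$ be the answer to the probe and let $y$ maximize $\ip{\theta,\cdot}$ over $F_a$. From $\ip{g,x}\ge\ip{g,y}$ we get
\[
\gamma\ip{\theta,y-x}\le\ip{g',x-y}\le4w_a .
\]
Hence $h_{K_a}(\theta)\ge h(\theta)-4w_ak^{-1/2}$.

Take a $k^{-1/2}$-net of the unit sphere with at most $(3k^{1/2})^a\le e^{2kn}$ points. The last inequality fails at some point of the net with probability at most
\[
\exp(2kn-3e^{2k})\le e^{-k}\le1/n .
\]
Both support functions are $(\pi/2)^{1/2}w_a$-Lipschitz. Outside this event, therefore, $h-h_{K_a}\le7w_ak^{-1/2}$ on the whole sphere. It follows that every $x\in F_a$ is within $7w_ak^{-1/2}$ of its projection $x'$ on $K_a$. Since $0\in K_a\subset F_a$, we also have $|x-x'|\le|x|\le c_0a^{-s}$ and $x-x'\in2F_a$. Thus $x-x'\in D_a$.
\end{proof}

In the next lemma and in the proof of Theorem~\ref{thm:upper}, $k=\lfloor L/c_*\rfloor$. We take $\kappa_0$ so large that $L\ge1$ and $k\ge\max(1,\log n)$. Then $k\asymp L$. Put $H_{ab}=bu_av_{ab}\le1$.

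\begin{lemma}\label{lem:width}
Let $a\le b$ and $ab\le n$. The set $S_{ab}$ is symmetric, convex and compact. It contains $M_{ab}$ with probability at least $1-2/n$. For every outcome of the probes,
\[
\rad(S_{ab})\lesssim w(S_{ab})\lesssim(\log n)\big\{(ab)^{1/2-r}+H_{ab}^{1/2}\big\}.
\]
\end{lemma}

\begin{proof}
The first assertion is clear. A unit vector supported on one group is a convex combination of the vertices of a lattice cube that contains it. The cube has diameter at most one, so these vertices lie in $E_a$. Summing over groups and applying the Cauchy--Schwarz inequality gives
\[
x\in|x|\lceil a/k\rceil^{1/2}\conv E_a\qquad\text{for all }x\in\R^a.
\]
Hence $D_a\otimes D_b\subset R_{ab}$ in both cases of the definition.

Suppose that the conclusion of Lemma~\ref{lem:probe} holds for $a$ and $b$. Write $x\in F_a$ and $y\in F_b$ as $x'+x''$ and $y'+y''$ accordingly. Then
\[
xy^\top=x'y^\top+x''y'^\top+x''y''^\top\in S_{ab}.
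\]
Averaging over the distribution of $X$ gives $M_{ab}\in S_{ab}$.

By \eqref{eq:chevet}, the first two summands in \eqref{eq:S} have width $\lesssim w_aw_b\lesssim(\log n)(ab)^{1/2-r}$. For the third, note that $\epsilon_a^2\lesssim u_a\log n$ and $\epsilon_a\lesssim w_a$. In the trace-norm case $v_{ab}\asymp b^{-2s}$, and
\[
w(R_{ab})\le2\epsilon_a\epsilon_bb^{1/2}\lesssim(\log n)H_{ab}^{1/2}.
\]
In the other case $v_{ab}\asymp ab^{-2r}/k$. By \eqref{eq:chevet} and \eqref{eq:card}, $w(E_a\otimes D_b)\lesssim k^{1/2}\epsilon_b+w_b\lesssim w_b$. Therefore
\[
w(R_{ab})\lesssim\epsilon_aw_b\{1+(a/k)^{1/2}\}\lesssim w_aw_b+(\log n)H_{ab}^{1/2}.
\]
Widths add under Minkowski sums, which completes the proof.
\end{proof}

\begin{lemma}\label{lem:noise}
Let $\nu_a=a^{-1}+m^{-1}$ and $ab\le n$. For every fixed symmetric compact set $S\subset\R^{a\times b}$,
\[
\E|Z_{ab}-M_{ab}|^2\lesssim\frac{ab\,\nu_a\nu_b}{n},\qquad
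\E h_S(Z_{ab}-M_{ab})\lesssim(\log n)^{5/2}\Big(\frac{\nu_a\nu_b}{n}\Big)^{1/2}w(S).
\]
For $a\le n$, the same bounds hold for $Z_a-P_a\mu_0$, with $b$ and $\nu_b$ replaced by one.
\end{lemma}

\begin{proof}
Put $x=P_aX_i$, so that $|x|^2\lesssim1/a$. Orthonormality and the bound $|X_i|\le1$ give
\[
\E(U_{ia}U_{ia}^\top\mid X_i)\preceq xx^\top+\frac{1+\sigma^2}{m'}I\preceq c\,\nu_aI .
\]
The analogous bound holds for $V_{ib}$, which is conditionally independent of $U_{ia}$. Regard $W_i=U_{ia}V_{ib}^\top$ as a vector in $\R^{ab}$. Then $\E W_iW_i^\top\preceq c^2\nu_a\nu_bI$, which proves the first bound.

Given $X_i$, the vector $U_{ia}-x$ is an average of $m'$ independent centered vectors of norm $\lesssim a^{1/2}(1+|\varepsilon_{ij}|)$. Symmetrization, the Khintchine--Kahane inequality and Assumption~\ref{as:eps} yield
\[
(\E|U_{ia}|^p)^{1/p}\lesssim a^{-1/2}+p(a/m)^{1/2}\lesssim p(a\nu_a)^{1/2},\qquad p\ge2.
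\]
Taking $p$ of order $\log n$, we get $\E\max_i|W_i|^2\lesssim(\log n)^4ab\,\nu_a\nu_b$. Put $\Sigma=\sum_iW_iW_i^\top$. Since $ab\le n$, \eqref{eq:tropp} gives $\E\|\Sigma\|_{\rm op}\lesssim n(\log n)^5\nu_a\nu_b$.

Let $g_i$ be independent standard normal variables. Given the data, $\sum_ig_iW_i$ is Gaussian with covariance $\Sigma\preceq\|\Sigma\|_{\rm op}I$. Gaussian symmetrization and Jensen's inequality now give
\[
\E h_S(Z_{ab}-M_{ab})\lesssim\frac1n\E h_S\Big(\sum_ig_iW_i\Big)\le\frac{w(S)}n\,\E\|\Sigma\|_{\rm op}^{1/2}.
\]
This is the second bound. For the mean, take $W_i=U_{ia}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

The budget follows from Proposition~\ref{prop:cost}. Write $N=nm^2$ and $\rho=2r/(2r+1)$. We use the elementary inequality
\begin{equation}\label{eq:elem}
\min\{x/y,\ y^{-1/2}x^{1/2-r}\}\le y^{-\rho},\qquad x,y>0 .
\end{equation}

Fix $a\le b$ with $ab\le n$, and put $\Xi=Z_{ab}-M_{ab}$. Lemma~\ref{lem:width} gives $\rad(S_{ab})\lesssim\log n$. If $M_{ab}\in S_{ab}$, then \eqref{eq:FW} implies
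\[
|\hat M_{ab}-M_{ab}|^2\lesssim\min\{|\Xi|^2,\ h_{S_{ab}}(\Xi)\}+(\log n)^2/n .
\]
Here the first alternative follows from the triangle inequality, and the second by expanding the square. The event $M_{ab}\notin S_{ab}$ contributes $\lesssim(\log n)^2/n$ to the risk. The probes are independent of the data, so Lemmas~\ref{lem:width} and~\ref{lem:noise} give
\[
\E|\hat M_{ab}-M_{ab}|^2\lesssim(\log n)^{7/2}(e_{ab}+n^{-1}),
\]
where
\[
e_{ab}=\min\Big[\frac{ab\,\nu_a\nu_b}{n},\ \Big(\frac{\nu_a\nu_b}{n}\Big)^{1/2}\big\{(ab)^{1/2-r}+H_{ab}^{1/2}\big\}\Big].
\]
There are three cases.

If $b\le m$, then $e_{ab}\le4/n$.

If $a\le m<b$, then $\nu_a\nu_b\le4/(am)$ and $H_{ab}\le ab^{1-2r}$. By \eqref{eq:elem},
\[
e_{ab}\lesssim\min\{b/(nm),\ (nm)^{-1/2}b^{1/2-r}\}\le(nm)^{-\rho}.
\]

If $m<a$, then $\nu_a\nu_b\le4/m^2$, and \eqref{eq:elem} gives $e_{ab}\lesssim N^{-\rho}+\min\{ab/N,(H_{ab}/N)^{1/2}\}$. We claim that
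\begin{equation}\label{eq:claim}
\min\{ab/N,\ (H_{ab}/N)^{1/2}\}\le2\Gamma(N,L)+1/N .
\end{equation}
Since $r\ge1$ and $s\ge1/2$, both factors in $H_{ab}=(au_a)(bv_{ab}/a)$ are nonincreasing in $a$ and in $b$. Call a pair $(a,b)$ small if $(ab)^2\le NH_{ab}$. For a small pair, \eqref{eq:Gamma} gives $ab/N\le\Gamma(N,L)$, and \eqref{eq:claim} holds. Otherwise, move from $(a,b)$ to $(1,1)$ by halving first $a$ and then $b$, one step at a time. Let $(a',b')$ be the pair just before the first small pair on this path, or $(1,1)$ if there is none. Then
\[
(H_{ab}/N)^{1/2}\le(H_{a'b'}/N)^{1/2}<a'b'/N\le2\Gamma(N,L)+1/N,
\]
which proves \eqref{eq:claim}.

There are $O(\log^2n)$ retained blocks. The discarded ones contribute
\[
\sum_{ab>n}|M_{ab}|^2\lesssim\sum_{ab>n}(ab)^{-2s}\lesssim(\log n)/n .
\]
Thus $\hat M$ estimates $\E(X\otimes X)$ within the asserted bound.

For the mean, put $\xi=Z_a-P_a\mu_0$. Projection on $F_a$ gives $|P_a(\hat\mu-\mu_0)|^2\le\min\{|\xi|^2,2h_{F_a}(\xi)\}$. By Lemma~\ref{lem:noise} and \eqref{eq:elem}, its expectation is $\lesssim1/n$ if $a\le m$, and $\lesssim(\log n)^3(nm)^{-\rho}$ otherwise. The blocks $a>n$ contribute $\lesssim1/n$. Summing proves the bound for $\hat\mu$.

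By \eqref{eq:class}, $\|\hat\mu\|\lesssim1$, so $\|\hat\mu\otimes\hat\mu-\mu_0\otimes\mu_0\|\lesssim\|\hat\mu-\mu_0\|$. Finally, projection on the positive semi-definite cone does not increase the distance to $C_0$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

Let the errors be $N(0,\sigma^2)$. Define the RKHS ball
\[
F^0=\Big\{f=\sum_a\bm\phi_a^\top x_a:\ \sum_aa^{2r}|x_a|^2\le c_1^2\Big\}.
\]
By Assumption~\ref{as:basis}, the series converge uniformly and $F^0$ is compact in the supremum norm. Fix $c_1>0$ so small that its members are bounded by one and \eqref{eq:class} holds with $c_0/2$ in place of $c_0$. Fix a smoother for $F^0$. Below, $\eta>0$ is a small constant, and the implied constants in bounds that display $\eta$ do not depend on it.

\paragraph{Step 1: the classical terms.}
Let $X=\chi f$, where $\chi$ is Bernoulli with parameter $p$. Then $C_0=p(1-p)f\otimes f$. Take $f=c_1\phi_1$, and compare $p=1/4$ with $p=1/4+n^{-1/2}/8$. The Kullback--Leibler divergence is bounded even if the labels $\chi_i$ are observed. The two-point method \citep[Chapter~2]{Ts09} gives the bound $1/n$.

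Next let $\gamma\in\{r,s\}$, and choose the smallest $b\ge2$ with $b^{2\gamma+1}\ge nm$. Take $p=1/2$ and
\[
f_\omega=\tfrac12c_1\phi_1+\eta\,b^{-\gamma-1/2}\bm\phi_b^\top\omega,\qquad\omega\in\{-1,1\}^b .
\]
Changing one sign gives a divergence $\lesssim nm\,\eta^2b^{-2\gamma-1}\le\eta^2$, again even if the labels are observed. Block $(1,b)$ of $C_0$ is $c_1\eta\,b^{-\gamma-1/2}\omega^\top/8$. Assouad's lemma gives a risk $\gtrsim b^{-2\gamma}\asymp(nm)^{-2\gamma/(2\gamma+1)}$.

For $\gamma=r$, all $f_\omega$ lie in $F^0$, so the smoother carries no information about $\omega$. For $\gamma=s$, each segment $[-f_\omega,f_\omega]$ belongs to $\FF(r,s)$, and a procedure without calls does not depend on the class. This proves the last assertion of the theorem.

It remains to prove $\mathcal R\gtrsim\Gamma$, where $\Gamma=\Gamma(N,L)\le1$ and $N=nm^2$. Let $(a,b)$ attain the maximum in \eqref{eq:Gamma}, and write $u=u_a$ and $v=v_{ab}$. If $a\le m$, then $\Gamma\le\min\{b/(nm),b^{-2r}\}$. If $a\le8L$, then $\Gamma\le\min\{ab/N,8(ab)^{-2r}\}$. In both cases $\Gamma\lesssim(nm)^{-2r/(2r+1)}$. We may therefore assume that
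\begin{equation}\label{eq:reduce}
a\ge\max(m,8L),\qquad\Gamma\ge1/n,
\end{equation}
and that $n$ exceeds a constant to be chosen after $\eta$.

\paragraph{Step 2: a hard Gaussian family.}
Let $\bm\psi$ consist of the first half of the basis functions in block $a$. Let $\bm\psi'$ consist of the second half of those in block $b$. The two sets are disjoint, even if $a=b$.

A uniformly random $(b/2)\times(a/2)$ sign matrix has expected operator norm at most $2b^{1/2}$, by comparison with a Gaussian matrix. So at least half of all sign matrices satisfy $\|\Theta\|_{\rm op}\le4b^{1/2}$. Draw $\Theta$ uniformly from these, and define
\[
x_\Theta(\xi)=\alpha\,\bm\psi^\top\xi+\beta\,\bm\psi'^\top\Theta\xi\quad(\xi\in\R^{a/2}),\qquad
\alpha^2=\frac{\eta u}{a},\quad\beta^2=\frac{\eta\Gamma}{ub}.
\]
Since $\Gamma\le uv/a$ and $v\le u$, we have
\begin{equation}\label{eq:ab}
\alpha^2\beta^2ab=\eta^2\Gamma,\qquad\beta^2b\le\eta v/a\le\alpha^2 .
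\end{equation}
Let $C_\Theta$ be the covariance of $x_\Theta(\xi)$ for standard Gaussian $\xi$. As $u\le1/a$ and $v\le1/b$,
\begin{equation}\label{eq:diag}
\sup_tC_\Theta(t,t)\lesssim\alpha^2a+\beta^2b^2\lesssim\eta/a .
\end{equation}
Also $a^{2r}\alpha^2+b^{2r}\beta^2\|\Theta\|_{\rm op}^2\le17\eta/L$. For small $\eta$, this gives the key inclusion
\begin{equation}\label{eq:incl}
x_\Theta(\xi)\in F^0\quad\text{whenever }|\xi|\le8L^{1/2}.
\end{equation}

Suppose for the moment that the curves are independent $N(0,C_\Theta)$ processes. We claim that every estimator $\tilde C$ satisfies
\begin{equation}\label{eq:fano}
\pr\big(\|\tilde C-C_\Theta\|^2\ge\eta^2\Gamma/32\big)\ge3/4 .
\end{equation}
Let $\bar C$ have coefficient matrix $\alpha^2I\oplus(\beta^2a/2)I$ with respect to $(\bm\psi,\bm\psi')$. The blocks of $\Delta=C_\Theta-\bar C$ are $0$, $\alpha\beta\Theta$, its transpose, and $\beta^2\{\Theta\Theta^\top-(a/2)I\}$. For independent signs and fixed vectors $y,z$,
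\[
\E(z^\top\Theta y)^2=|y|^2|z|^2,\qquad
\E\big[z^\top\{\Theta\Theta^\top-(a/2)I\}z\big]^2\le a|z|^4,
\]
and $\E|\Theta\Theta^\top-(a/2)I|^2\le ab^2$. Conditioning on the norm bound at most doubles these expectations. By Assumption~\ref{as:basis} and \eqref{eq:ab},
\[
\E\|\Delta\|^2+\E\int\Delta(t,t)^2\,dQ(t)\lesssim\alpha^2\beta^2ab+\beta^4ab^2\lesssim\eta^2\Gamma .
\]
The divergence between centered Gaussian vectors with covariances $\Sigma_0,\Sigma_1\succeq\sigma^2I$ is at most $|\Sigma_1-\Sigma_0|^2/(2\sigma^4)$. Apply this to each curve given its design, with $\bar C$ as the reference covariance. The mutual information $\mathcal I$ between $\Theta$ and the data then satisfies
\[
\mathcal I\lesssim nm^2\eta^2\Gamma\le\eta^2ab .
\]

The matrix $\Theta$ has $d=ab/4$ entries. If $\|\tilde C-C_\Theta\|^2<\eta^2\Gamma/32=\alpha^2\beta^2d/8$, the signs of the cross block of $\tilde C$ are within Hamming distance $d/8$ of $\Theta$. By Hoeffding's inequality, a Hamming ball of this radius has prior mass at most $p_0=2e^{-d/4}$. Fano's inequality bounds the probability of this event by $(\mathcal I+\log2)/\log(1/p_0)$. This is at most $1/4$ for small $\eta$ and large $n$, because $a\ge8\log n$. Hence \eqref{eq:fano} holds.

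\paragraph{Step 3: a path class that contains the curves.}
Draw independent standard Gaussian vectors $\xi_1,\dots,\xi_{n^3}$, and put $x_l=x_\Theta(\xi_l)$. Define
\[
F=\conv\big(F^0\cup\{\pm x_1,\dots,\pm x_{n^3}\}\big).
\]
Since $\pr(|\xi_l|^2>4a)\le e^{-a/2}\le n^{-4}$, the event $\mathcal A=\{\max_l|\xi_l|^2\le4a\}$ has probability at least $1-1/n$.

On $\mathcal A$, \eqref{eq:ab} shows that the $\bm\psi$-part and the $\bm\psi'$-part of each $x_l$ have squared norms $\lesssim\eta u$ and $\lesssim\eta v$. For small $\eta$, this gives the radius condition in \eqref{eq:class}. It also gives
\[
\sup_t|x_l(t)|\lesssim(\eta au)^{1/2}+(\eta bv)^{1/2}\lesssim\eta^{1/2}.
\]
There are $2n^3$ new points, and $\log n\le L$. The two parts therefore increase the widths of their blocks by at most constant multiples of
\[
(\eta uL)^{1/2}\le\eta^{1/2}a^{1/2-r}\quad\text{and}\quad(\eta vL)^{1/2}\le\eta^{1/2}b^{1/2-r}.
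\]
The other blocks are unchanged. So $F\in\FF(r,s)$ on $\mathcal A$ if $\eta$ is small.

Let $X$ be uniform on the $2n^3$ curves $\pm x_l$. It has paths in $F$, mean zero and covariance $C_0=n^{-3}\sum_lx_l\otimes x_l$. We have $\E\|C_0-C_\Theta\|^2\lesssim n^{-3}$. By \eqref{eq:reduce} and Markov's inequality,
\begin{equation}\label{eq:close}
\pr\big(\|C_0-C_\Theta\|^2>\eta^2\Gamma/128\big)\lesssim(\eta n)^{-2}.
\end{equation}
Generate $X_1,\dots,X_n$ by drawing independent indices and signs. The indices are distinct with probability at least $1-1/n$. Given $\Theta$, distinct indices and the signs, the curves are independent $N(0,C_\Theta)$ processes, exactly as in Step~2.

\paragraph{Step 4: the smoother does not reveal the new points.}
Fix a procedure with budget $e^L$. Run it on these data with the smoother for $F^0$, and call its output $\tilde C^0$. The queries and answers depend only on the data and on the procedure's own randomness. In particular, \eqref{eq:fano} applies to $\tilde C^0$, given that the indices are distinct.

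Consider one query \eqref{eq:oracle}, with answer $f^0$. The optimality condition for a finite convex function on a convex set \citep[Theorem~27.4]{R70} provides a subgradient $y$ of $G$ at $(\lambda_1f^0,\dots,\lambda_pf^0)$ such that $f^0$ maximizes $z=-\sum_iy_i\lambda_i$ over $F^0$. If $|z(x_l)|\le z(f^0)$ for all $l$, then $f^0$ also maximizes $z$ over $F$. In that case $f^0$ is a valid answer for $F$.

Write $z(x_\Theta(\xi))=\ip{\zeta,\xi}$. By \eqref{eq:incl}, $z(f^0)\ge8L^{1/2}|\zeta|$. The answer can therefore be invalid for $F$ only if
\begin{equation}\label{eq:expose}
|\ip{\zeta,\xi_l}|>8L^{1/2}|\zeta|\quad\text{for some }l.
\end{equation}

Condition on $\Theta$, the distinct indices, the signs, the data and the procedure's randomness. This fixes the vector $\zeta$ of every query. Each $\xi_l$ is now Gaussian, with some mean $\bar\xi_l$ and covariance at most $I$. If $x_l$ was not sampled, then $\bar\xi_l=0$. If it was sampled, its measurements have the form $A\xi_l+\varepsilon$, where $|A|^2\lesssim\eta m/a\le\eta$ by \eqref{eq:diag} and \eqref{eq:reduce}. Before conditioning on the responses, $\bar\xi_l$ is then a centered Gaussian vector with
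\[
\E|\bar\xi_l|^2=\tr\{A^\top(AA^\top+\sigma^2I)^{-1}A\}\le|A|^2/\sigma^2\le1
\]
for small $\eta$. It follows that $\E\exp(|\bar\xi_l|^2/4)\le2^{1/2}$, and so $\pr(|\bar\xi_l|>4L^{1/2})\le2e^{-4L}$.

When $|\bar\xi_l|\le4L^{1/2}$, the inequality in \eqref{eq:expose} has conditional probability at most $2e^{-8L}$, for this $l$ and any one query. Hence some answer is invalid for $F$ with probability at most
\[
2ne^{-4L}+2n^3e^{L}e^{-8L}\le4n^{-3}.
\]

\paragraph{Step 5: conclusion.}
Give $F$ the smoother that returns the answer for $F^0$ whenever it is valid for $F$, and some other minimizer otherwise. Let $\tilde C$ be the output of the procedure with this smoother. If all answers in Step~4 are valid, the two runs coincide and $\tilde C=\tilde C^0$.

Combine this with \eqref{eq:fano}, \eqref{eq:close} and the triangle inequality. For large $n$, with probability at least $1/2$, the event $\mathcal A$ holds and $\|\tilde C-C_0\|^2\ge\eta^2\Gamma/128$. So some realization of $(\Theta,\xi_1,\dots,\xi_{n^3})$ in $\mathcal A$ has conditional risk at least $\eta^2\Gamma/256$. This realization fixes a class $F\in\FF(r,s)$, a smoother, and a distribution on $F$ from which the curves are drawn independently. Therefore $\mathcal R(n,m,L)\gtrsim\Gamma$. \qed

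\subsection{Proofs of the corollaries}

For Corollary~\ref{cor:poly}, note that $L^{-2}\Gamma(N,1)\le\Gamma(N,L)\le\Gamma(N,1)$. At $L=1$ we have $u_a=a^{-2s}$. Bounding a minimum by a weighted geometric mean gives
\[
\frac{u_av_{ab}}a=(ab)^{-2s}\min(a^{-1},b^{-2\delta})\le(ab)^{-2s-2\delta/(1+2\delta)}=(ab)^{-2q}.
\]
Equality holds up to a constant when $a\asymp b^{2\delta}$, which is compatible with $a\le b$ because $\delta\le1/2$. Choosing such a pair with $ab\asymp N^{1/(2q+1)}$ shows that $\Gamma(N,1)\asymp N^{-2q/(2q+1)}$.

For Corollary~\ref{cor:full}, $s=r-1/2$ gives
\[
u_av_{ab}/a=a(ab)^{-2r}L^{-2}\le(ab)^{1/2-2r}L^{-2},
\]
with equality at $a=b$. If $N\ge L^2$, balancing at $ab\asymp(N/L^2)^{2/(4r+1)}$ yields
\[
\Gamma(N,L)\asymp N^{-(4r-1)/(4r+1)}L^{-4/(4r+1)}.
\]
If $N<L^2$, both sides are at most $1/N$ and are absorbed by the term $1/n$. Both corollaries now follow from Theorems~\ref{thm:upper} and~\ref{thm:lower}. \qed

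\end{document}
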